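# A SHORT PROOF OF SELF-OPTIMALITY FOR AN ADAPTIVE REPLACEMENT POLICY UNDER PARTIAL OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**Key Words:** Adaptive control, replacement, hidden Markov chains, average cost, filter stability.

## Abstract

We consider a two-state replacement problem with noisy observations. The failure rate is unknown, but lies in a known compact interval of positive rates for which replacement is worthwhile. Fernández-Gaucherand, Arapostathis and Marcus proved that the certainty equivalent policy is average cost optimal if the parameter estimates converge in probability to the true rate, and optimal along sample paths if they converge almost surely. We give a short, self-contained proof of this theorem. It rests on two one-step contraction estimates, one for the optimality equation and one for the relative error of the filter. Neither the threshold structure of optimal policies nor the recurrence of replacements is used.

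## I. Introduction

An adaptive controller for a partially observed Markov chain makes two errors at once. It uses a decision rule designed for the wrong parameter, and it applies that rule to the output of the wrong filter. For completely observed chains, the first error is handled by Mandl's discrepancy function [13], [17]. Under partial observations, nearly self-optimizing policies are constructed in [6], [7], and sufficient conditions for self-optimality with strongly consistent estimates are given in [12].

For a binary replacement problem, Fernández-Gaucherand, Arapostathis and Marcus [9, Theorem 5.1] proved that certainty equivalence is self-optimizing for any consistent sequence of estimates. Their proof draws on earlier work, including [8], for a concave solution of the optimality equation and for the threshold form of optimal policies. It takes from [1] the continuity of the solution and of the threshold in the parameter, and the recurrence of replacements. It then compares the true and estimated filters by differentiating arbitrarily long compositions of Bayes maps along paths that stay away from certain failure.

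In this paper we prove the same theorem from two elementary facts, where $\theta$ is the failure rate and $\rho$ the conditional probability of failure.

1. After a change of variable, the optimality equation involves a contraction of modulus $1-\theta$ for the weight $1-\rho$. One iteration scheme gives both a solution and its continuity in $(\rho,\theta)$.
2. The *relative* error of the estimated filter contracts in conditional mean by the factor $1-\theta$, up to a multiple of the parameter error. This holds under every policy, so there is no need to wait for a replacement.

Apart from Bayes' rule, the only probabilistic result needed is the strong law for bounded martingale differences.

Several ideas are borrowed. The final verification is Mandl's, as it is in [9]. Treating the average cost as a parameter in a stopping problem is a known device; see [2] for replacement models and [3] for its connection with weighted contractions. The stopping problem that arises here is of Shiryaev's type [16]. Relative errors appear in the study of filter robustness for mixing chains in [4]. Contraction of filters in the mean is studied in [10], [14], and average cost bounds for misspecified models are obtained under contraction conditions in [5]. The standard averaged total variation estimate (see [10, Lemma 3.3]) gives here the factor $2q(1-\theta)$, where $q$ is the reliability of the sensor, and this can exceed one. What we add is the choice of the two weights, for which no relation between $q$ and $\theta$ is required.

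## II. A Replacement Problem with Noisy Observations

A unit is either good ($X_t=0$) or failed ($X_t=1$), and $\mathcal P\{X_0=1\}=\rho_0$ is given. At each time $t\ge0$ the controller operates it ($U_t=0$) or replaces it ($U_t=1$).

Under operation, a good unit fails with probability $\theta$ and a failed unit stays failed. The controller then receives a reading $Y_{t+1}\in\{0,1\}$. Given the past and $X_{t+1}=x$, this reading has the law
$$
g_x(y):=\begin{cases}q,&y=x,\\ 1-q,&y\ne x.\end{cases}
$$
Under replacement, $X_{t+1}=Y_{t+1}=0$. The costs are $c(x,0)=Cx$ and $c(x,1)=R$.

Throughout the paper we assume that $0<C<R$ and $\frac12\le q<1$, and that the true rate $\theta_0$ belongs to
$$
\Theta:=[\delta,\delta'],\qquad 0<\delta\le\delta'\le1,\qquad \delta'<\frac{C}{R-C}. \tag{2.1}
$$
This covers the setting of [9], where $\delta'=\min\{1,\frac C{R-C}-\delta\}$. Probabilities and expectations always refer to $\theta_0$ and to the policy in use.

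An admissible policy $\pi$ chooses $U_t$, possibly at random, from the earlier actions and $Y_1,\dots,Y_t$. Writing $\langle a_t\rangle_n:=\frac1n\sum_{t=0}^{n-1}a_t$, its average cost is
$$
J(\pi,\rho_0):=\limsup_{n\to\infty}E\,\langle c(X_t,U_t)\rangle_n .
$$

### A. Information States

Let $\mathcal F_t:=\sigma(U_0,Y_1,U_1,\dots,Y_t,U_t)$ and $\rho_t:=\mathcal P\{X_t=1\mid\mathcal F_t\}$. Put $\bar c(\rho,0):=C\rho$ and $\bar c(\rho,1):=R$. Then $Ec(X_t,U_t)=E\bar c(\rho_t,U_t)$, so $J$ can be computed from $\bar c$.

With $m:=\theta+(1-\theta)\rho$, define
$$
V(y,\rho;\theta):=(1-m)g_0(y)+mg_1(y),\qquad T(y,\rho;\theta):=\frac{m\,g_1(y)}{V(y,\rho;\theta)}. \tag{2.2}
$$
Note that $V\ge1-q$, so both maps are continuous. By Bayes' rule, on $\{U_t=0\}$,
$$
\mathcal P\{Y_{t+1}=y\mid\mathcal F_t\}=V(y,\rho_t;\theta_0),\qquad \rho_{t+1}=T(Y_{t+1},\rho_t;\theta_0), \tag{2.3}
$$
while $\rho_{t+1}=0$ on $\{U_t=1\}$. Let
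$$
Q_\theta w(\rho):=\sum_{y=0}^1V(y,\rho;\theta)\,w\bigl(T(y,\rho;\theta)\bigr),\qquad \ell(\rho):=1-\rho .
$$
The operator $Q_\theta$ is positive and preserves constants. Summing $V(1-T)=(1-m)g_0(y)$ over $y$ gives
$$
Q_\theta\ell=(1-\theta)\ell. \tag{2.4}
$$

We write $o(1)$ for a uniformly bounded sequence of random variables that tends to $0$ a.s. Its expectation then also tends to $0$.

**Lemma 2.1.** *If $\{Z_t\}$ is uniformly bounded and adapted to $\{\mathcal F_t\}$, then $\langle E[Z_{t+1}\mid\mathcal F_t]-Z_t\rangle_n=o(1)$.*

PROOF: The average equals $(Z_n-Z_0)/n-\langle Z_{t+1}-E[Z_{t+1}\mid\mathcal F_t]\rangle_n$. Averages of uniformly bounded martingale differences tend to $0$ a.s. [11, Theorem 2.18]. □

## III. The Solution of the Optimality Equation

For a known rate $\theta$, the average cost optimality equation is
$$
\Gamma+h(\rho)=\min\{C\rho+Q_\theta h(\rho),\,R\},\qquad h(0)=0. \tag{3.1}
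$$

**Theorem 3.1.** *For each $\theta\in\Theta$, equation (3.1) has a solution $(\Gamma_\theta,h_\theta)$ with $0<\Gamma_\theta<C$, such that $\Gamma_\theta$ and $h_\theta(\rho)$ are continuous in $(\rho,\theta)\in[0,1]\times\Theta$.*

PROOF: For $\gamma\in[0,C]$, define $S=S_{\theta,\gamma}$ by
$$
Sw(\rho):=\bigl(\gamma-C\rho+Q_\theta w(\rho)\bigr)^+ .
$$
The substitution $w=R-\gamma-h$ turns (3.1), with $\Gamma=\gamma$, into
$$
w=Sw,\qquad \gamma+w(0)=R. \tag{3.2}
$$
By (2.4), for every constant $a\ge0$,
$$
|w-w'|\le a\ell\quad\Longrightarrow\quad|Sw-Sw'|\le(1-\theta)a\ell. \tag{3.3}
$$
Since $0\le S0\le C\ell$, we get $|S^{n+1}0-S^n0|\le C(1-\theta)^n\ell\le C(1-\delta)^n$. Hence $S^n0$ converges, uniformly in $(\rho,\theta,\gamma)$, to a fixed point $W_{\theta,\gamma}$ of $S$ with $0\le W_{\theta,\gamma}\le C\ell/\theta$. Like the iterates, $W_{\theta,\gamma}(\rho)$ is jointly continuous and is nondecreasing in $\gamma$.

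For $\gamma=0$ all the iterates vanish. For $\gamma=C$ they equal $C\ell\sum_{k<n}(1-\theta)^k$. Thus $\gamma+W_{\theta,\gamma}(0)$ increases strictly and continuously from $0$ to $C+C/\theta$, which exceeds $R$ by (2.1). It therefore equals $R$ at exactly one point $\gamma=\Gamma_\theta\in(0,C)$.

If $\theta_n\to\theta$, every limit point of $\Gamma_{\theta_n}$ solves $\gamma+W_{\theta,\gamma}(0)=R$, so $\Gamma_{\theta_n}\to\Gamma_\theta$. Now take $h_\theta:=R-\Gamma_\theta-W_{\theta,\Gamma_\theta}$. □

The next statement, proved in the Appendix, serves only to identify this solution with the one used in [9].

**Corollary 3.1.** *For $\theta\in\Theta$, the pair $(\Gamma_\theta,h_\theta)$ is the only solution of (3.1) with $h$ bounded.*

Mandl's discrepancy function is given by
$$
\Phi_\theta(\rho,0):=C\rho+Q_\theta h_\theta(\rho)-\Gamma_\theta-h_\theta(\rho),\qquad
\Phi_\theta(\rho,1):=R-\Gamma_\theta-h_\theta(\rho).
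$$
It is continuous in $(\rho,\theta)$ by Theorem 3.1, and $\min_u\Phi_\theta(\rho,u)=0$ by (3.1). Call $\pi(\rho;\theta)\in\{0,1\}$ a *minimizing rule* if $\Phi_\theta(\rho,\pi(\rho;\theta))=0$ for all $(\rho,\theta)$. The threshold rules of [9] attain the minimum in (3.1) for a bounded solution, so they are minimizing rules by Corollary 3.1.

**Theorem 3.2.** *Under every admissible policy,*
$$
\langle\bar c(\rho_t,U_t)\rangle_n=\Gamma_{\theta_0}+\langle\Phi_{\theta_0}(\rho_t,U_t)\rangle_n+o(1). \tag{3.4}
$$
*Consequently $\Gamma_{\theta_0}$ is the optimal average cost, for every $\rho_0$.*

PROOF: By (2.3) and $h_{\theta_0}(0)=0$, the process $Z_t:=h_{\theta_0}(\rho_t)$ satisfies
$$
E[Z_{t+1}\mid\mathcal F_t]-Z_t=\Gamma_{\theta_0}+\Phi_{\theta_0}(\rho_t,U_t)-\bar c(\rho_t,U_t).
$$
Lemma 2.1 gives (3.4). Taking expectations shows that $J\ge\Gamma_{\theta_0}$, with equality when $U_t=\pi(\rho_t;\theta_0)$ for a minimizing rule $\pi$. □

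## IV. The Adaptive Replacement Problem

The controller now knows $\Theta$ but not $\theta_0$. It has estimates $\{\hat\theta_t\}$ satisfying:

**(E1)** $\hat\theta_t$ is a function of $Y_1,\dots,Y_t$ with values in $\Theta$.

### A. Adaptive Policy

The estimated information state starts from $\hat\rho_0:=\rho_0$ and evolves by
$$
\hat\rho_{t+1}:=\begin{cases}T(Y_{t+1},\hat\rho_t;\hat\theta_{t+1}),&U_t=0,\\ 0,&U_t=1.\end{cases} \tag{4.1}
$$
Fix any minimizing rule $\pi$. The certainty equivalent policy $\pi^a$ is
$$
U_t:=\pi(\hat\rho_t;\hat\theta_t). \tag{4.2}
$$
No regularity of $\pi$ is needed, since there are only finitely many histories of each length.

### B. Parameter Estimation

As in [9], we consider two notions of consistency under $\pi^a$:

**(E2)** $\hat\theta_t\to\theta_0$ a.s.;

**(E2′)** $\hat\theta_t\to\theta_0$ in probability.

For completeness we show that (E2) can be achieved when $q>\frac12$. The rest of this subsection is not used in Section V.

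Let $\tau_1<\tau_2<\cdots$ be the replacement times, and put $\xi_k:=(Y_{\tau_k+2}-1+q)/(2q-1)$. Let $\Pi$ be the nearest-point projection onto a closed subinterval of $\Theta$ containing $\theta_0$, for instance $\Theta$ itself. Choose $\vartheta_0\in\Theta$ and constants $a_k\ge0$ with $\sum a_k=\infty$ and $\sum a_k^2<\infty$, and set
$$
\vartheta_k:=\Pi\bigl(\vartheta_{k-1}+a_k(\xi_k-\vartheta_{k-1})\bigr). \tag{4.3}
$$
Let $\hat\theta_t:=\vartheta_k$, where $k$ is the number of replacements made up to time $t-2$. Then (E1) holds. Apart from indexing and the choice of projection, the recursion in [9, (4.6)] has this form, with $a_k\sim1/k$. The following is proved in the Appendix.

**Theorem 4.1.** *Assume $q>\frac12$. Under $\pi^a$ with the estimates (4.3), there are a.s. infinitely many replacements, and (E2) holds.*

## V. Self-Optimality of the Adaptive Policy

Put $\varepsilon_t:=|\hat\theta_t-\theta_0|$ and $K:=1/(\delta(1-q))$. The following lemma bounds the filter error by the parameter error. Its proof opens the Appendix.

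**Lemma 5.1.** *Assume (E1). Under every admissible policy, the process (4.1) satisfies*
$$
\langle|\rho_t-\hat\rho_t|\rangle_n\le\frac K{\theta_0}\langle\varepsilon_t\rangle_n+o(1).
$$

We can now prove the main result, which is [9, Theorem 5.1].

**Theorem 5.1.** *Assume $q\in[\frac12,1)$, $\theta_0\in\Theta$ with $\Theta$ as in (2.1), and (E1). Let $\rho_0\in[0,1]$.*

*(i) If (E2′) holds, then $\pi^a$ is self-optimizing: $J(\pi^a,\rho_0)=\Gamma_{\theta_0}$.*

*(ii) If (E2) holds, then also, under $\pi^a$,*
$$
\lim_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\bar c(\rho_t,U_t)=\Gamma_{\theta_0}\qquad\text{a.s.}
$$

PROOF: Fix $\eta>0$. Since $\Phi$ is bounded and uniformly continuous, there is a constant $M$ such that, for all values of the arguments,
$$
|\Phi_\theta(\rho,u)-\Phi_{\theta'}(\rho',u)|\le\eta+M\bigl(|\rho-\rho'|+|\theta-\theta'|\bigr).
$$
By (4.2), $\Phi_{\hat\theta_t}(\hat\rho_t,U_t)=0$. Hence
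$$
0\le\Phi_{\theta_0}(\rho_t,U_t)\le\eta+M\bigl(|\rho_t-\hat\rho_t|+\varepsilon_t\bigr).
$$
Averaging, and using (3.4) and Lemma 5.1, we obtain
$$
\bigl|\langle\bar c(\rho_t,U_t)\rangle_n-\Gamma_{\theta_0}\bigr|\le\eta+M\Bigl(1+\frac K{\theta_0}\Bigr)\langle\varepsilon_t\rangle_n+o(1). \tag{5.1}
$$

(i) Under (E2′) we have $E\varepsilon_t\to0$, because $\varepsilon_t\le1$. Take expectations in (5.1), let $n\to\infty$, and then let $\eta\to0$.

(ii) Under (E2) we have $\langle\varepsilon_t\rangle_n\to0$ a.s. Let $n\to\infty$ in (5.1), and then let $\eta\to0$ along a sequence. □

**Remark 5.1:** The proof uses only that $\langle\varepsilon_t\rangle_n\to0$, in probability for (i) and a.s. for (ii). It also allows $q=\frac12$ and a true rate at an endpoint of $\Theta$, both of which are excluded in [9, Theorem 5.1]. Lemma 5.1 controls the filter error only on average. The convergence $|\rho_t-\hat\rho_t|\to0$ established in [9] is neither claimed nor needed here.

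## References

[1] A. Arapostathis, E. Fernández-Gaucherand and S. I. Marcus, "Analysis of an Adaptive Control Scheme for a Partially Observed Controlled Markov Chain," *Proc. 29th IEEE Conf. Decision and Control,* 1990, pp. 1438–1444.

[2] T. Aven and B. Bergman, "Optimal Replacement Times: A General Set-Up," *J. Appl. Probab.,* vol. 23, 1986, pp. 432–442.

[3] D. P. Bertsekas, "A New Value Iteration Method for the Average Cost Dynamic Programming Problem," *SIAM J. Control Optim.,* vol. 36, 1998, pp. 742–759.

[4] P. Chigansky and R. van Handel, "Model Robustness of Finite State Nonlinear Filtering over the Infinite Time Horizon," *Ann. Appl. Probab.,* vol. 17, 2007, pp. 688–715.

[5] Y. E. Demirci, A. D. Kara and S. Yüksel, "Sensitivity to Information Channel and Model Perturbations in Partially Observable Stochastic Control," arXiv:2508.10658.

[6] G. Di Masi and Ł. Stettner, "On Adaptive Control of a Partially Observed Markov Chain," *Applicationes Mathematicae,* vol. 22, 1994, pp. 165–180.

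[7] T. E. Duncan, B. Pasik-Duncan and Ł. Stettner, "Discretized Maximum Likelihood and Almost Optimal Adaptive Control of Ergodic Markov Models," *SIAM J. Control Optim.,* vol. 36, 1998, pp. 422–446.

[8] E. Fernández-Gaucherand, A. Arapostathis and S. I. Marcus, "On the Average Cost Optimality Equation and the Structure of Optimal Policies for Partially Observable Markov Decision Processes," *Ann. Oper. Res.,* vol. 29, 1991, pp. 439–470.

[9] E. Fernández-Gaucherand, A. Arapostathis and S. I. Marcus, "Analysis of an Adaptive Control Scheme for a Partially Observed Controlled Markov Chain," Technical Report, University of Maryland, revised December 1991.

[10] F. González, Ö. D. Akyıldız, D. Crisan and J. Míguez, "An Operator-Theoretic Analysis of Nonlinear Filtering under Model Misspecification," arXiv:2607.11378.

[11] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application,* Academic Press, New York, 1980.

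[12] S.-P. Hsu and A. Arapostathis, "On the Adaptive Control of a Class of Partially Observed Markov Decision Processes," *J. Math. Anal. Appl.,* vol. 380, 2011, pp. 1–9.

[13] P. Mandl, "Estimation and Control in Markov Chains," *Adv. Appl. Prob.,* vol. 6, 1974, pp. 40–60.

[14] C. McDonald and S. Yüksel, "Exponential Filter Stability via Dobrushin's Coefficient," *Electron. Commun. Probab.,* vol. 25, 2020.

[15] H. Robbins and D. Siegmund, "A Convergence Theorem for Non Negative Almost Supermartingales and Some Applications," in *Optimizing Methods in Statistics,* J. S. Rustagi, ed., Academic Press, New York, 1971, pp. 233–257.

[16] A. N. Shiryaev, "On Optimum Methods in Quickest Detection Problems," *Theory Probab. Appl.,* vol. 8, 1963, pp. 22–46.

[17] A. Shwartz and A. M. Makowski, "Comparing Policies in Markov Decision Processes: Mandl's Lemma Revisited," *Math. Oper. Res.,* vol. 15, 1990, pp. 155–174.

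## Appendix

**Proof of Lemma 5.1:** Define the relative error $e_t:=|\rho_t-\hat\rho_t|/\hat\rho_t$, with $e_t:=0$ if $\hat\rho_t=0$. The latter case occurs only when $t=0$ or $U_{t-1}=1$, and then $\rho_t=\hat\rho_t$. So we always have $|\rho_t-\hat\rho_t|=\hat\rho_te_t\le e_t$.

Suppose that $U_t=0$, and write
$$
y:=Y_{t+1},\qquad m:=\theta_0+(1-\theta_0)\rho_t,\qquad \hat m:=\hat\theta_{t+1}+(1-\hat\theta_{t+1})\hat\rho_t .
$$
Let $V$ and $\hat V$ be the corresponding denominators in (2.2). Since $m\hat V-\hat mV=g_0(y)(m-\hat m)$, we have the identity
$$
e_{t+1}=\Bigl|\frac{m\hat V}{\hat mV}-1\Bigr|=\frac{g_0(y)}{V}\cdot\frac{|m-\hat m|}{\hat m}. \tag{A.1}
$$
Now $V\ge1-q$ and $\hat m\ge\max\{\delta,\hat\rho_t\}$, while
$$
m-\hat m=(1-\theta_0)(\rho_t-\hat\rho_t)+(\theta_0-\hat\theta_{t+1})(1-\hat\rho_t).
$$
Therefore (A.1) gives both $e_{t+1}\le K$ and
$$
e_{t+1}\le(1-\theta_0)\frac{g_0(y)}{V}\,e_t+K\varepsilon_{t+1}.
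$$
By (2.3), the factor $g_0(y)/V$ has conditional mean $g_0(0)+g_0(1)=1$ given $\mathcal F_t$. Hence
$$
E[e_{t+1}-K\varepsilon_{t+1}\mid\mathcal F_t]\le(1-\theta_0)e_t. \tag{A.2}
$$
If $U_t=1$, then $e_{t+1}=0$ and (A.2) is trivial.

Thus $Z_t:=e_t-K\varepsilon_t$ is uniformly bounded and adapted, and
$$
E[Z_{t+1}\mid\mathcal F_t]-Z_t\le K\varepsilon_t-\theta_0e_t .
$$
Lemma 2.1 yields $\theta_0\langle e_t\rangle_n\le K\langle\varepsilon_t\rangle_n+o(1)$. □

**Proof of Corollary 3.1:** Let $(\Gamma,h)$ be a bounded solution, and put $s:=\sup(h-h_\theta)$. Then $s\ge0$, as both functions vanish at $0$. Subtracting the two equations gives
$$
\Gamma-\Gamma_\theta+h-h_\theta\le\bigl(Q_\theta(h-h_\theta)\bigr)^+\le s .
$$
Taking the supremum shows that $\Gamma\le\Gamma_\theta$, and $\Gamma=\Gamma_\theta$ follows by symmetry.

By (3.2), $w:=R-\Gamma_\theta-h$ is a bounded nonnegative fixed point of $S=S_{\theta,\Gamma_\theta}$. Put $\kappa:=C-\Gamma_\theta>0$. If $w\le a+C\ell/\theta$ for a constant $a\ge0$, then by (2.4),
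$$
w=(C\ell-\kappa+Q_\theta w)^+\le(a-\kappa)^++C\ell/\theta .
$$
Starting from $a=\sup w$, we reach $a=0$ in finitely many steps. Hence $|w-W_{\theta,\Gamma_\theta}|\le C\ell/\theta$, and iterating (3.3) gives $w=W_{\theta,\Gamma_\theta}$. □

**Proof of Theorem 4.1:** We have $\Phi_\theta(0,1)=R-\Gamma_\theta>0$, so every replacement is followed by an operating step. Since $T(y,1;\theta)=1$, we also have $\Phi_\theta(1,0)=C-\Gamma_\theta>0$. By continuity and compactness, there is an $N$ such that $U_t=1$ whenever $1-\hat\rho_t\le(1-\delta)^N$.

An operating step produces the reading $1$ with conditional probability at least $1-q$. Since $V(1,\cdot\,;\cdot)\le q$, this reading gives $1-\hat\rho_{t+1}\le(1-\delta)(1-\hat\rho_t)$. So $N$ such readings in a row force a replacement. Given $\mathcal F_t$, a replacement therefore occurs in $[t,t+N]$ with probability at least $(1-q)^N$, and all the $\tau_k$ are a.s. finite.

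Since $\tau_{k-1}+2\le\tau_k$, the variable $\vartheta_{k-1}$ is $\mathcal F_{\tau_k}$-measurable. Moreover,
$$
\mathcal P\{Y_{\tau_k+2}=1\mid\mathcal F_{\tau_k}\}=V(1,0;\theta_0)=1-q+(2q-1)\theta_0,
$$
so $E[\xi_k\mid\mathcal F_{\tau_k}]=\theta_0$. The map $\Pi$ is nonexpansive and fixes $\theta_0$. Hence $D_k:=(\vartheta_k-\theta_0)^2$ satisfies, for a constant $B$,
$$
E[D_k\mid\mathcal F_{\tau_k}]\le(1-2a_k)D_{k-1}+Ba_k^2 .
$$
Following [15], observe that $D_k+2\sum_{j\le k}a_jD_{j-1}+B\sum_{j>k}a_j^2$ is a nonnegative supermartingale with respect to $\{\mathcal F_{\tau_{k+1}}\}$, so it converges a.s. Thus $\sum a_jD_{j-1}<\infty$ and $D_k$ converges, a.s. Since $\sum a_j=\infty$, the limit is $0$. □
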